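\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{\bfseries A simpler proof of optimal regret for\\ Pseudo-1d Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pseudo-1d bandit convex optimization (PBCO), an unknown convex loss is applied to a known scalar function of a $d$-dimensional parameter. Saha, Natarajan, Netrapalli and Jain identified the minimax regret over $T$ rounds as $\min(\sqrt{dT},T^{3/4})$, up to logarithmic factors. We give a short, self-contained proof. Rounding the candidate predictions toward their mean on a randomly dilated geometric grid turns each round into an ordinary bandit round with $O(\log T)$ arms. Textbook Exp4 and two uses of convexity then replace kernelized exponential weights. We recover the bound that the original analysis yields, with the same constants; it contains a logarithmic factor that the original theorem statement omits. We also close a gap in the $T^{3/4}$ bound for nonlinear predictions.
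\end{abstract}

\section{Introduction}

Many online systems tune a parameter $\w\in\R^d$ but act through a single number $g_t(\w)$, such as $\langle\x_t,\w\rangle$ for an observed context $\x_t$. The loss has the form $f_t(\w)=\ell_t(g_t(\w))$, where the learner knows $g_t$ and sees one value of the convex function $\ell_t$. \citet{SNNJ} introduced this problem. Their main theorem gives regret $\widetilde O(\min(\sqrt{dT},T^{3/4}))$, and they complement it with a lower bound.

Most of their proof concerns the $\sqrt{dT}$ term. It maintains a density on the parameters, pushes it forward to the line and smooths it with a kernel. The analysis needs the adjoint of the kernel, a Lipschitz estimate for that adjoint, a smoothed comparator and a variance integral. We show that all of these can be dropped. Our contributions are the following.
\begin{enumerate}
\item[1)] A reduction to finitely many arms (Lemma~\ref{lem:exp}). Each expert names one of $O(\log T)$ points, and the variance bound is a count of these points. This gives the $\sqrt{dT}$ term. It also gives the $T^{3/4}$ term up to a logarithm (Remark~\ref{rem:single}), so this one lemma suffices for the optimal rate.
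\item[2)] A proof of the exact $T^{3/4}$ term for every $g_t$ that the theorem allows (Lemmas~\ref{lem:slice} and~\ref{lem:ogd}). The original argument has a step that fails for nonlinear $g_t$.
\item[3)] A short proof of the lower bound, with bounded losses on the unit ball (Theorem~\ref{thm:lb}).
\end{enumerate}
The formula displayed in the original theorem omits two terms that its proof produces, and is false as written. We prove it with those terms restored; Remark~\ref{rem:statement} gives the details.

\paragraph{Related Work.}
\citet{BDKP} obtained $\widetilde O(\sqrt T)$ regret for convex bandits on the line by a nonconstructive argument. The closest work to ours is the one-dimensional kernel method of \citet[Sections~2--3]{BEL}, which \citet{SNNJ} adapt and which \citet[Section~8.2]{Lat} presents in textbook form. The idea of contracting toward the mean and applying Jensen's inequality is due to \citet{BEL}. What we add is a contraction with only logarithmically many possible values, which makes Exp4 \citep{ACFS,BC} applicable as it stands. Randomly dilated geometric sequences are a standard device in online algorithms; see \citet{KRT}. For large $d$ we follow \citet{SNNJ} in combining online gradient descent \citep{Zin} with a scalar version of the one-point estimator of \citet{FKM}. Without the pseudo-1d structure, the best bound we know is $\widetilde O(d^{3/2}\sqrt T)$ \citep{BJLR}.

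\section{Problem Setup and Preliminaries}

Let $\cW\subset\R^d$ be the closed Euclidean ball of radius $W$ about the origin, and let $\cG$ be an interval of length $R$. An adversary fixes functions $g_t:\cW\to\cG$ and $\ell_t:\cG\to[0,C]$ for $t=1,\dots,T$; any context is absorbed into $g_t$. In round $t$ the learner is shown $g_t$, chooses $\w_t\in\cW$, and observes $f_t(\w_t)$, where $f_t=\ell_t\circ g_t$. Its regret is
\[
\cR_T=\E\sum_{t=1}^T f_t(\w_t)-\sum_{t=1}^T f_t(\w^*),
\qquad \w^*\in\argmin_{\w\in\cW}\sum_{t=1}^T f_t(\w).
\]
We work under the assumptions of \citet{SNNJ}. The learner knows $T$ and all the constants.

\smallskip
\noindent\textbf{(A1) Convexity:} (i) $\ell_t$ is convex, and (ii) $f_t$ is convex.

\noindent\textbf{(A2) Lipschitz loss:} $\ell_t$ is $L$-Lipschitz.

\noindent\textbf{(A3) Lipschitz prediction:} $\|\nabla g_t\|\le D$ on $\cW$.

\smallskip
\noindent\textbf{Notation.} We put $L'=LDW$ and write $\bP_\cW$ for Euclidean projection onto $\cW$. To \emph{play a prediction} $y$ in the interval $g_t(\cW)$ means to choose a $\w_t$ with $g_t(\w_t)=y$.

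\section{A lower bound for PBCO}

The following bound is included to certify optimality. The upper bound does not depend on it.

\begin{thm}[Lower bound]\label{thm:lb}
Let $W=L=D=C=1$. For every learner there is an instance satisfying (A1)--(A3), with linear $g_t$, on which $\cR_T\ge\frac1{32}\min(\sqrt{dT},T^{3/4})$.
\end{thm}

As in \citet{SNNJ}, we hide a random sign in each of about $\min(d,\sqrt T)$ coordinates and apply Assouad's method. The proof is in Appendix~\ref{app:lb}.

\section{An optimal algorithm for PBCO}

\begin{thm}[Upper bound]\label{thm:ub}
Assume (A1)--(A3) and let $B=2(1+\ln(3LRT))$. There is a learner with
\[
\cR_T\le\min\Big\{4+2\sqrt2\,C\sqrt{B\,dT\ln(L'T)},\ \ 2\sqrt2\,\sqrt{WLDC}\;T^{3/4}\Big\}.
\]
A negative value of $B$ or of $\ln(L'T)$ is read as $0$.
\end{thm}

\begin{proof}
Both terms are known in advance, so it suffices to attain each one separately. We use Lemmas~\ref{lem:exp} and~\ref{lem:ogd} below. Note that always choosing the origin has regret at most $\min(L'T,LRT)$.

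For the first term we may therefore assume $L'T>4$ and $LRT>4$. Run Algorithm~\ref{alg:exp} with $\epsilon=1/(LT)$, taking as experts the points of a maximal $(\epsilon/D)$-separated subset of $\cW$. One of them has total loss within $L\epsilon T=1$ of that of $\w^*$. By comparing volumes, their number $N$ satisfies
\[
\ln N\le d\ln(1+2L'T)\le 4\lambda^2d\ln(L'T),\qquad \lambda=1-1/e.
\]
Here we used $1+2x\le x^{\log_23}$ for $x\ge4$, and $\log_23<1.59<4\lambda^2$. Since $K=3+2\ln(LRT)\le B$, Lemma~\ref{lem:exp} gives the first term.

For the second, put $\delta=\sqrt{WC/(2LD)}\;T^{-1/4}$, so that the term equals $4LD\delta T$. If $\delta>W/3$, choosing the origin suffices. Otherwise apply Lemma~\ref{lem:ogd}.
\end{proof}

\begin{rem}[Comparison with the original statement]\label{rem:statement}
The second term is exactly that of Theorem~2 in \citet{SNNJ}. The first term, including $B$, is exactly the bound of their Lemma~5, from which they deduce that theorem. The theorem itself displays this term as $2\sqrt2\,C\sqrt{dT\ln(L'T)}$, dropping $4$ and $B$ without argument.

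That display cannot hold in general. Multiply the losses in Theorem~\ref{thm:lb} by $c/T$, where $c>1$, so that $C=L=L'=c/T$. Every learner then has worst-case regret at least $C\sqrt T/32$. The display would give $2\sqrt2\,C\sqrt{dT\ln c}$, which is smaller for $c$ near $1$. Whether $B$ can be removed while the additive constant is kept is settled neither by their proof nor by ours.
\end{rem}

\begin{rem}[Scope]
The proof of the first term does not use (A1)(ii), and it works on any compact convex set of diameter $W$, with any of its points in place of the origin. Both terms also hold against an adaptive adversary and any comparator fixed in advance, since each round is analyzed conditionally on the past. Like the original theorem, Theorem~\ref{thm:ub} makes no claim about running time.
\end{rem}

\subsection{Regime $d=\widetilde O(\sqrt T)$: Rounded Exp4}

For $\theta\in[0,1)$ and $z\in\R$, let $[z]_\theta$ be $z$ rounded toward zero on the grid $\{0\}\cup\{\pm e^{k+\theta}:k\in\mathbb Z\}$. If $\theta$ is uniform, then for each fixed $z$,
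\begin{equation}\label{eq:round}
[z]_\theta=e^{-V}z\quad\text{with $V$ uniform on $[0,1)$},\qquad \E\, e^{-V}=\lambda=1-1/e.
\end{equation}
Indeed, for $z\ne0$ the variable $V$ is the fractional part of $\ln|z|-\theta$. So rounding shrinks all numbers by the same factor on average, while sending them to few distinct values.

Algorithm~\ref{alg:exp} applies this rounding around the mean prediction and runs Exp4. An \emph{expert} $i$ is any rule that proposes a point $\w_{t,i}\in\cW$ after seeing $g_1,\dots,g_t$.

\begin{algorithm}[ht]
\caption{Rounded Exp4}\label{alg:exp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$ experts, resolution $\epsilon$, learning rate $\eta$. Let $p_1$ be uniform on the experts.
\FOR{$t=1,\dots,T$}
\STATE Let $y_i=g_t(\w_{t,i})$ and $m=\sum_ip_t(i)y_i$.
\STATE Draw one uniform $\theta\in[0,1)$ and set $a_i=m+[y_i-m]_\theta$ for all $i$.
\STATE Reset to $m$ every $a_i$ with $|a_i-m|<\epsilon$.
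\STATE Draw $I\sim p_t$, play the prediction $a_I$, and observe $\ell_t(a_I)$.
\STATE Set $\hat\ell_t(i)=\ell_t(a_I)\mathbf 1\{a_i=a_I\}/P_t(a_I)$, where $P_t(a)=\sum_{j:\,a_j=a}p_t(j)$.
\STATE Set $p_{t+1}(i)\propto p_t(i)\exp(-\eta\hat\ell_t(i))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $a_i$ lies between $m$ and $y_i$, so it belongs to $g_t(\cW)$ and can be played.

\begin{lem}[Regret of Algorithm~\ref{alg:exp}]\label{lem:exp}
Let $0<\epsilon\le R$, $K=3+2\ln(R/\epsilon)$ and $\eta=C^{-1}\sqrt{2\ln N/(KT)}$. Under (A1)(i), (A2) and (A3), every expert $i$ satisfies
\[
\E\sum_{t=1}^T\big(f_t(\w_t)-f_t(\w_{t,i})\big)\le\frac C\lambda\sqrt{2KT\ln N}+3L\epsilon T.
\]
\end{lem}

There are at most $K$ arms in each round, so Exp4 competes with the rounded advice. By convexity, undoing the rounding multiplies the regret by at most $1/\lambda$. The proof is in Appendix~\ref{app:exp}.

\begin{rem}[The same algorithm for large $d$]\label{rem:single}
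A different family of experts, built by the mistake-list device of \citet{BPS}, gives a dimension-free bound. By (A1)(ii) and (A2),
\[
f_t(\w)-f_t(\w^*)\le L\,|\langle\nabla g_t(\w),\w-\w^*\rangle|.
\]
If the left side exceeds $L\epsilon$, one of the two steps $\w\leftarrow\bP_\cW(\w\pm\epsilon D^{-2}\nabla g_t(\w))$ therefore lowers $\|\w-\w^*\|^2$ by at least $\epsilon^2/D^2$. Start from the origin, and in each round repeat such steps until $f_t(\w)\le f_t(\w^*)+L\epsilon$. In total at most $M=(DW/\epsilon)^2$ steps occur. Take one expert for each list of at most $M$ pairs (round, sign); it makes the listed steps of a round before proposing its point. Then $N\le(2T+1)^M$, and one expert is within $L\epsilon$ of the loss of $\w^*$ in every round. Lemma~\ref{lem:exp} with $\epsilon$ of order $T^{-1/4}$ gives regret $\widetilde O(T^{3/4})$.
\end{rem}

\subsection{Larger $d$: Online Gradient Descent}

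It remains to obtain $T^{3/4}$ with no logarithm. \citet{SNNJ} smooth $\ell_t$ and use that the smoothed loss, composed with $g_t$, is convex. This holds for linear $g_t$, but it does not follow from (A1). For example, if $g(w)=-w^2$ and $\ell(y)=\max(y,0)$, then $\ell\circ g\equiv0$, while the smoothed composition has a strict maximum at $0$.

The next lemma removes the difficulty. For a unit vector $\bv$ and $|z|\le W$, call $S(z)=\{\w\in\cW:\langle\bv,\w\rangle=z\}$ a \emph{slice}.

\begin{lem}[Common minimizers on slices]\label{lem:slice}
Let $g:\cW\to\R$ be continuous. Let $\cL$ be the set of continuous convex functions $\ell$ on $g(\cW)$ for which $\ell\circ g$ is convex. There is a unit vector $\bv$ such that each slice $S(z)$ contains a point $\w(z)$ that minimizes $\ell\circ g$ over $S(z)$ for all $\ell\in\cL$ at once.
\end{lem}

For $g=\langle\x,\cdot\rangle$ there is nothing to prove: take $\bv$ parallel to $\x$ and $\w(z)=z\bv$. The general case is in Appendix~\ref{app:slice}. Both $\bv$ and $\w(\cdot)$ depend only on $g$, so the learner knows them. Replacing $\bv$ by $-\bv$ merely relabels the slices.

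\begin{algorithm}[ht]
\caption{Gradient descent across slices}\label{alg:ogd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} width $\delta$, learning rate $\eta$. Let $\bu_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Take $\bv_t$ and $\w(\cdot)$ from Lemma~\ref{lem:slice} for $g_t$, oriented so that $z_t=\langle\bv_t,\bu_t\rangle\ge0$.
\STATE Draw a uniform sign $\sigma$, choose $\w_t=\w(z_t-\delta+\sigma\delta/2)$, and observe $f_t(\w_t)$.
\STATE Set $\hat s_t=\sigma\,(2f_t(\w_t)-C)/\delta$ and $\bu_{t+1}=\bP_\cW(\bu_t-\eta\hat s_t\bv_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}[Regret of Algorithm~\ref{alg:ogd}]\label{lem:ogd}
Let $0<\delta\le W/3$ and $\eta=W\delta/(C\sqrt T)$. Under (A1)--(A3),
\[
\cR_T\le WC\sqrt T/\delta+2LD\delta T.
\]
\end{lem}

The proof, in Appendix~\ref{app:ogd}, compares the loss with the line through the two possible observations.

\section{Conclusions and Future Work}

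After one random rounding, a scalar convex bandit with expert advice is a bandit with logarithmically many arms. \citet{SNNJ} asked whether one algorithm can cover both regimes. By Remark~\ref{rem:single}, Rounded Exp4 does so up to logarithmic factors, with only its inputs depending on the regime. We leave open the correct power of the logarithm in the $\sqrt{dT}$ term.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{ACFS}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Bakhtiari et~al.(2026)]{BJLR}
A.~Bakhtiari, K.~Jamieson, T.~Lattimore and L.~Ratliff.
Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

\bibitem[Ben-David et~al.(2009)]{BPS}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz.
Agnostic online learning. \emph{COLT}, 2009.

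\bibitem[Bubeck and Cesa-Bianchi(2012)]{BC}
S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1), 2012.

\bibitem[Bubeck et~al.(2015)]{BDKP}
S.~Bubeck, O.~Dekel, T.~Koren and Y.~Peres.
Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.

\bibitem[Bubeck et~al.(2017)]{BEL}
S.~Bubeck, R.~Eldan and Y.~T. Lee.
Kernel-based methods for bandit convex optimization. \emph{STOC}, 2017. arXiv:1607.03084.

\bibitem[Flaxman et~al.(2005)]{FKM}
A.~Flaxman, A.~Kalai and H.~B. McMahan.
Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.

\bibitem[Kao et~al.(1996)]{KRT}
M.-Y. Kao, J.~Reif and S.~Tate.
Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. \emph{Information and Computation}, 131(1), 1996.

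\bibitem[Lattimore(2024)]{Lat}
T.~Lattimore. \emph{Bandit Convex Optimisation}. arXiv:2402.06535, draft of December 2024.

\bibitem[Saha et~al.(2021)]{SNNJ}
A.~Saha, N.~Natarajan, P.~Netrapalli and P.~Jain.
Optimal regret algorithm for pseudo-1d bandit convex optimization. \emph{ICML}, 2021. Statement numbers refer to arXiv:2102.07387.

\bibitem[Zinkevich(2003)]{Zin}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Let $k=\min(d,\lceil\sqrt T\rceil)\le\frac32\sqrt T$ and $\mu=k/(5\pi\sqrt T)\le\frac1{10}$. Draw $\sigma\in\{\pm1\}^k$ uniformly. The rounds cycle through the coordinates $i=1,\dots,k$. In a round with coordinate $i$, set
\[
g_t(\w)=\w(i),\qquad \ell_t(y)=\mu\,\big|y-\sigma_i/\sqrt k\big|+\xi_t .
\]
The $\xi_t$ are independent with density $\psi^2$, where $\psi(x)=\sqrt{5/2}\,\sin(5\pi x/4)$ on $[0,4/5]$ and $\psi=0$ elsewhere. The losses lie in $[0,1]$ and satisfy (A1)--(A3). The unit vector $\sigma/\sqrt k$, padded with zeros, has the least possible loss $\xi_t$ in every round.

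Fix a round $t$ with coordinate $i$, the learner's random seed and the signs other than $\sigma_i$. Let $Q_\pm$ be the densities of the earlier observations when $\sigma_i=\pm1$. Given the past, the two conditional densities of an observation agree except in at most $T/k$ rounds. In those rounds they are translates by at most $\Delta=2\mu/\sqrt k$. Their square roots are then at squared $L^2$ distance at most $\Delta^2\|\psi'\|_2^2=k/(4T)$, and so have inner product at least $1-k/(8T)$. Integrating out the observations from last to first gives $\int\sqrt{Q_+Q_-}\ge7/8$. By Cauchy--Schwarz,
\[
\tfrac12\int|Q_+-Q_-|\le\big\|\sqrt{Q_+}-\sqrt{Q_-}\big\|_2\le\tfrac12 .
\]
Whatever is played in round $t$, its regrets under the two signs sum to at least $\Delta$. The expected regret in this round is thus at least $\frac\Delta2\int\min(Q_+,Q_-)\ge\Delta/4$. The total is at least $T\Delta/4=\sqrt{kT}/(10\pi)\ge\sqrt{kT}/32$, and some realization of $(\sigma,\xi_1,\dots,\xi_T)$ attains this. \qed

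\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

We suppress the index $t$ on $a_i$, $y_i$, $m$ and $I$.

\paragraph{Exp4.}
This step is the standard one \citep[Theorem~4.2]{BC}. Telescoping the weights, and then using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ln x\le x-1$, we get
\[
-\ln N-\eta\sum_t\hat\ell_t(i)
\le\sum_t\ln\sum_jp_t(j)e^{-\eta\hat\ell_t(j)}
\le\sum_t\Big(-\eta\,\ell_t(a_I)+\frac{\eta^2C^2}{2P_t(a_I)}\Big).
\]
The interval $[\epsilon,R]$ contains at most $1+\ln(R/\epsilon)$ grid points, so the $a_j$ take at most $K$ values. Given the past and $\theta$, we therefore have $\E[1/P_t(a_I)]\le K$ and $\E\,\hat\ell_t(i)=\ell_t(a_i)$. Hence
\begin{equation}\label{eq:exp4}
\E\sum_t\big(\ell_t(a_I)-\ell_t(a_i)\big)\le\frac{\ln N}\eta+\frac{\eta C^2KT}2=C\sqrt{2KT\ln N}.
\end{equation}

\paragraph{Convexity.}
Now condition on the past only. Before the reset, \eqref{eq:round} shows that $a_i$ is a convex combination of $y_i$ and $m$ with expected weights $\lambda$ and $1-\lambda$. In particular, $a_I$ has mean $m+\lambda\sum_jp_t(j)(y_j-m)=m$. The reset changes any loss by at most $L\epsilon$. So convexity and Jensen's inequality give
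\[
\E\,\ell_t(a_i)\le\lambda\,\ell_t(y_i)+(1-\lambda)\,\ell_t(m)+L\epsilon,
\qquad
\ell_t(m)\le\E\,\ell_t(a_I)+L\epsilon .
\]
Substituting the second inequality into the first yields
\[
\lambda\,\E\big[\ell_t(a_I)-\ell_t(y_i)\big]\le\E\big[\ell_t(a_I)-\ell_t(a_i)\big]+(2-\lambda)L\epsilon .
\]
Sum over $t$, apply \eqref{eq:exp4}, and use $(2-\lambda)/\lambda<3$. \qed

\subsection{Proof of Lemma~\ref{lem:slice}}\label{app:slice}

If $d=1$ the slices are points, so let $d\ge2$. Put
\[
a=\inf_{\ell\in\cL}\,\max(\argmin\ell),\qquad b=\sup_{\ell\in\cL}\,\min(\argmin\ell).
\]
Every $\ell\in\cL$ is nonincreasing to the left of $a$ and nondecreasing to the right of $b$. Hence, if the interval $g(S(z))$ misses $(a,b)$, a point of $S(z)$ whose prediction is nearest to $a$ serves as $\w(z)$. This covers every slice when $a\ge b$. If $g$ is constant on $S(z)$, any point serves. It therefore suffices to show that the level sets $\{g=y\}$, for $a<y<b$, are sections of $\cW$ by parallel hyperplanes.

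Fix such a $y$. Since $y>a$, some $\ell\in\cL$ is strictly increasing from a point to the left of $y$ onward. Let $f=\ell\circ g$.

\paragraph{The level sets are flat.}
The set $\{g\le y\}$ is convex. Otherwise, by continuity, some segment would have $g=y$ at both ends and $g>y$ at an inner point, contradicting the convexity of $f$. Symmetrically, $\{g\ge y\}$ is convex because $y<b$. Both sets have interior points. Their intersection has none, since a convex function that is constant on an open set is minimal there, whereas $\ell(y)>\min f$. So a hyperplane $H_y$ separates them. As they are closed and cover $\cW$, they are the two closed pieces into which $H_y$ cuts $\cW$. In particular, $\{g=y\}=H_y\cap\cW$.

\paragraph{The hyperplanes are parallel.}
Choose coordinates $(\bs,r)\in\R^{d-1}\times\R$, centered at an interior point of $\cW$, in which $H_y=\{r=0\}$ and $g>y$ for $r>0$. Take a small cylinder $\{\|\bs\|\le\rho,\ |r|\le\rho\}$ inside $\cW$. For $y'$ near $y$ we have $g<y'$ on its bottom and $g>y'$ on its top, so $H_{y'}$ passes between them. Using $c=\ell(y')$ as the parameter, write $H_{y'}$ as the graph
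\[
r=\phi(\bs,c)=\kappa(c)+\langle\gamma(c),\bs\rangle .
\]
In the cylinder, $f=c$ on this graph and $f>c$ above it. Convexity of $f$ therefore makes $\phi$ jointly concave in $(\bs,c)$, and in particular continuous in the interior.

Mollifying in $c$ preserves both concavity and the displayed form. The Hessian of the mollified function is negative semidefinite and its $\bs\bs$ block is zero, so its mixed block is zero too. That block is the derivative of the mollified $\gamma$. Letting the mollifier shrink shows that $\gamma$ is constant near $\ell(y)$. Thus the direction of $H_y$ is locally constant in $y$, and hence constant on $(a,b)$. \qed

\subsection{Proof of Lemma~\ref{lem:ogd}}\label{app:ogd}

Put $G=LD$, so that $f_t$ is $G$-Lipschitz. Fix $t$ and condition on the past. The function $h(z)=\min_{S(z)}f_t=f_t(\w(z))$ is convex on $[-W,W]$, being a partial minimum of a convex function. With $z^*=\langle\bv_t,\w^*\rangle$ we have $h(z^*)\le f_t(\w^*)$.

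For $z\ge-W/2$, every $\w\in S(z)$ satisfies
\[
\|\w+W\bv_t\|^2\le2W(W+z)\le4(W+z)^2 .
\]
Since $S(-W)=\{-W\bv_t\}$, this gives $h(z)-h(-W)\ge-2G(z+W)$. By convexity, every chord of $h$ within $[-W/2,W]$ has slope at least $-2G$.

The two possible queries $z_\pm=z_t-\delta\pm\delta/2$ lie in $[-W/2,W]$. Let $\chi$ be the affine function that agrees with $h$ at both, and let $s\ge-2G$ be its slope. Then
\[
\E f_t(\w_t)=\chi(z_t-\delta),\qquad \E\,\hat s_t=s,\qquad \chi\le h\ \text{ outside }(z_-,z_+).
\]
Let $z'=z_-$ if $z^*\in(z_-,z_+)$, and $z'=z^*$ otherwise. Then $z^*-\delta\le z'\le z^*$, and the slope bounds give
\[
\chi(z^*-\delta)\le h(z')+2G(z'-z^*+\delta)\le h(z^*)+2G\delta .
\]
Consequently,
\[
\E f_t(\w_t)-f_t(\w^*)\le s\,(z_t-z^*)+2G\delta=\E\langle\hat s_t\bv_t,\bu_t-\w^*\rangle+2G\delta .
\]
Finally, $|\hat s_t|\le C/\delta$ and projection does not increase the distance to $\w^*$, so
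\[
2\eta\,\langle\hat s_t\bv_t,\bu_t-\w^*\rangle\le\|\bu_t-\w^*\|^2-\|\bu_{t+1}-\w^*\|^2+\eta^2C^2/\delta^2 .
\]
Summing over $t$ gives $\cR_T\le W^2/(2\eta)+\eta C^2T/(2\delta^2)+2G\delta T=WC\sqrt T/\delta+2LD\delta T$. \qed

\end{document}
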